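\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem*{Rem}{Remark}

\newcommand{\eM}{$\epsilon$-machine}
\newcommand{\eMs}{$\epsilon$-machines}
\newcommand{\EMs}{$\epsilon$-Machines}
\newcommand{\Past}{\overleftarrow{X}}
\newcommand{\past}{\overleftarrow{x}}
\newcommand{\Future}{\overrightarrow{X}}
\newcommand{\Process}{\mathcal{P}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}

\title{Equivalence of History and Generator \EMs\\ by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An \eM\ can be built from a stationary process, by grouping the infinite pasts
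that predict alike. It can also be specified directly, as an irreducible,
unifilar hidden Markov model with probabilistically distinct states. Travers
and Crutchfield proved that the two descriptions agree in the finite-state
case. We give a short proof of their theorem. The hard direction reduces to one
telescoping sum, and neither direction uses synchronization bounds, entropy,
large deviations, or martingales. A few more lines, which do use martingale
convergence, extend the equivalence to countable-state machines with no
condition on the state entropy.
\end{abstract}

\section{Introduction}

Let $\Process=(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite
alphabet. Call two infinite pasts equivalent when they give every future word
the same conditional probability. The equivalence classes are the states of the
\emph{history \eM} of $\Process$, a model introduced by Crutchfield and Young
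\cite{CY}. A \emph{generator \eM}, on the other hand, is given before any
process is. It is an irreducible hidden Markov model in which a state and an
output symbol determine the next state, and in which no two states have the
same output law.

Travers and Crutchfield \cite{TC} showed that, for finitely many states, these
are the same objects. The difficulty is to show that an observer who has seen
the last $t$ outputs $\Past^t$ of a generator predicts, in the limit, just as
the hidden state $S_0$ does:
\begin{equation}\label{eq:goal}
\P(v\mid\Past^t)\longrightarrow \PB_{S_0}(v)
\quad\text{almost surely, for every word } v .
\end{equation}
In \cite{TC} this is deduced from the exponential synchronization theorems of
two earlier papers \cite{TCexact,TCasym}.

We prove \eqref{eq:goal} directly. The mean squared Hellinger distance between
the two predictions of the next $l$ symbols is at most $2(A_t-A_{t+l})$, for an
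explicit sequence $A_t\ge0$. These bounds telescope, so the distances are
summable and tend to zero almost surely. The only estimate behind the bound is
that $\sqrt{ab}\ge a$ when $b\ge a\ge0$.

We also shorten the converse and make it independent of the hard direction. The
finite-state proof is given in full and needs nothing from the appendices of
\cite{TC}. Its outside ingredients are the basic facts on irreducible Markov
chains recalled in Section~\ref{sec:hmm}, the monotone and bounded convergence
theorems, and the fact that a finite measure is determined by its values on a
generating algebra. Appendix~\ref{app:countable} treats countably many states,
a case left open in \cite{TC}.

\section{Related Work}

We first describe the earlier routes to the equivalence and then the origin of
our estimate. None of the results in this section is used in the proofs.

\subsection{Synchronization and Earlier Proofs}

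The proof in \cite{TC} applies the Borel--Cantelli lemma to an exponential
bound on the observer's uncertainty about the state. That bound is established
separately for machines with a synchronizing word \cite{TCexact} and for those
without one \cite{TCasym}. In the second case, the entropy rate formula is
combined with strict concavity and compactness to show that the mean
uncertainty vanishes. One then passes to a power of the machine and applies a
large deviation estimate for Markov chains. For the purposes of
\eqref{eq:goal} the large deviation step could be traded for the martingale
convergence theorem, but the entropy argument would remain.

The equivalence is also implicit in earlier work of L\"ohr \cite{Lohr}; see
also \cite{Lohr09}. Our account of it follows \cite{TC}. L\"ohr's argument uses
a supermartingale and the martingale convergence theorem, and it reaches
countable-state machines whose stationary distribution has finite entropy.

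More recently, Wieczy\'nski \cite[Lemma 24]{Wie} obtained an exponential
synchronization bound that is uniform over machines with a bounded number of
well separated states; that paper quotes the equivalence from \cite{TC}. Lau
\cite{Lau} bounds the state uncertainty of certain two-state models by way of
the overlap between the output laws of the two states. Our argument does not
estimate state uncertainty. It compares each state with the stationary mixture
and never with another state, so it needs no separation constant and no
analysis of whether paths merge.

\subsection{Merging of Predictions}

A Bayesian predictor that gives positive prior weight to the true law
eventually predicts as that law does. This principle is due to Blackwell and
Dubins \cite{BD}, and Solomonoff \cite{Sol} showed that the expected squared
errors have a finite sum. Versions for the Hellinger distance appear in work of
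Vovk \cite{Vovk}, Hutter \cite{Hut}, and Hutter and Muchnik
\cite[Lemma 4]{HM}. The estimate in our Lemma~\ref{lem:main} is a variant of
these, with a cruder constant and no logarithms, and its idea belongs to them.

What we add is the observation that such an estimate gives \eqref{eq:goal} at
once. The stationary output law is a mixture over the initial state, and
unifilarity identifies the true prediction with that of the current state.
Merging results concern an observation window that grows into the future,
whereas \eqref{eq:goal} concerns one that grows into the past. Stationarity
does not by itself carry almost sure convergence from one setting to the other,
but it does carry over a sum of expectations, term by term.

\section{Definitions}

The definitions are those of \cite{TC}. For convenience we also admit the null
word $\lambda$, which always has probability one.

\subsection{Processes}

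A \emph{process} $\Process$ is a stationary sequence $(X_t)_{t\in\mathbb Z}$
with values in a finite alphabet $\XX$. We write
\[
\Past=\ldots X_{-2}X_{-1},\qquad
\Past^t=X_{-t}\ldots X_{-1},\qquad
\Future^t=X_0\ldots X_{t-1}.
\]
The law of $\Process$ is determined by the word probabilities
$\P(w)=\P(\Future^{|w|}=w)$. When $\P(w)>0$, we set
$\P(v\mid w)=\P(wv)/\P(w)$. There are only countably many words, so almost
surely all the words $\Past^t$ have positive probability. The process is
\emph{ergodic} if every measurable set of sequences that coincides almost
surely with its shift has probability $0$ or $1$.

\subsection{Hidden Markov Models}\label{sec:hmm}

\begin{Def}
A \emph{hidden Markov model} (HMM) consists of a finite set of states and
nonnegative matrices $T^{(x)}$, $x\in\XX$, indexed by the states, whose sum $T$
is stochastic.
\end{Def}

If $T^{(x)}_{ij}>0$, the graph of the HMM has an edge from $i$ to $j$, which is
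taken with that probability and emits $x$. An \emph{isomorphism} of HMMs is a
bijection of states that preserves all the matrices $T^{(x)}$. The probability
of emitting a given word from state $i$ is determined by
\begin{equation}\label{eq:recursion}
\PB_i(\lambda)=1,\qquad \PB_i(xv)=\sum_j T^{(x)}_{ij}\,\PB_j(v).
\end{equation}

An HMM is \emph{irreducible} if its graph is strongly connected. By standard
Markov chain theory \cite{Dur}, $T$ then has a unique stationary distribution
$\pi$, every $\pi_i$ is positive, and the stationary walk on the edges is
ergodic. Let $S_t$ be the state of this walk at time $t\in\mathbb Z$, and let
$X_t$ be the symbol emitted between $S_t$ and $S_{t+1}$. Then $(X_t)$ is the
process \emph{generated} by the HMM. It is ergodic, and
$\P(w)=\sum_i\pi_i\PB_i(w)$.

\subsection{Generator \EMs}

\begin{Def}\label{def:gen}
A \emph{generator \eM} is an irreducible HMM with two further properties:
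\begin{enumerate}
\item \emph{Unifilarity}: no two edges leaving the same state emit the same
symbol.
\item \emph{Probabilistically distinct states}: the functions $\PB_i$ and
$\PB_j$ differ whenever $i\ne j$.
\end{enumerate}
\end{Def}

In a unifilar HMM, a word $w$ with $\PB_i(w)>0$ is emitted along exactly one
path from $i$. Writing $\delta(i,w)$ for the endpoint of this path, we have
\begin{equation}\label{eq:unifilar}
\PB_i(wv)=\PB_i(w)\,\PB_{\delta(i,w)}(v)\quad\text{for all words } v .
\end{equation}

\subsection{History \EMs}

Fix a process $\Process$. For a past $\past=\ldots x_{-2}x_{-1}$, let $\past^t$
be the word formed by its last $t$ symbols. The past is \emph{regular} if
$\P(\past^t)>0$ for all $t$ and the limit
\[
\PB(v\mid\past)=\lim_{t\to\infty}\P(v\mid\past^t)
\]
exists for every word $v$. Two regular pasts are \emph{equivalent} if all these
limits agree, and $\PB(v\mid E)$ denotes the common value on a class $E$. Each
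class is measurable, since it is defined by countably many conditions on
measurable functions and their limits. Passing to the limit gives
$\sum_{x\in\XX}\PB(x\mid E)=1$ and $\PB(xv\mid E)\le\PB(x\mid E)$.

Suppose that $\past\in E$ and that $x$ is a symbol with $\PB(x\mid E)>0$. Then
$\P(\past^t x)$ is positive for large $t$. It is nonincreasing in $t$, so it is
positive for all $t$, and
\[
\P(v\mid\past^t x)=\frac{\P(xv\mid\past^t)}{\P(x\mid\past^t)}
\longrightarrow\frac{\PB(xv\mid E)}{\PB(x\mid E)} .
\]
Hence the extended past $\past x$ is regular, and its class depends only on $E$
and $x$. This class, denoted $\delta_h(E,x)$, is characterized by
\begin{equation}\label{eq:history}
\PB(xv\mid E)=\PB(x\mid E)\,\PB\bigl(v\mid\delta_h(E,x)\bigr)
\quad\text{for all words } v .
\end{equation}

Let $\mu_E=\P(\Past\in E)$, and let $\E^+$ be the set of classes with
$\mu_E>0$. The process is \emph{finitely characterized} if $\E^+$ is finite and
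$\sum_{E\in\E^+}\mu_E=1$.

\begin{Def}\label{def:hist}
The \emph{history \eM} $M_h(\Process)$ of an ergodic, finitely characterized
process has state set $\E^+$ and matrices
\[
T^{(x)}_{EF}=
\begin{cases}
\PB(x\mid E)&\text{if }\PB(x\mid E)>0\text{ and }\delta_h(E,x)=F,\\
0&\text{otherwise.}
\end{cases}
\]
\end{Def}

That these matrices form an HMM will be proved below. We never need the general
fact that almost every past of a stationary process is regular. In
Theorem~\ref{thm:one} regularity is part of the conclusion, and in
Theorem~\ref{thm:two} it is part of the hypothesis.

\section{Equivalence}

The two theorems of \cite{TC} say that passing from a generator to its process,
and from a process to its history machine, are inverse operations up to
isomorphism. We prove them in turn.

\subsection{Generator \EMs\ are History \EMs}

\begin{The}\label{thm:one}
Let $M_g$ be a generator \eM. The process $\Process$ that it generates is
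finitely characterized, and $M_h(\Process)$ is isomorphic to $M_g$.
\end{The}

All of the work is in the following lemma.

\begin{Lem}\label{lem:main}
For an irreducible, unifilar HMM, almost surely
$\P(v\mid\Past^t)\to\PB_{S_0}(v)$ for every word $v$.
\end{Lem}

\begin{proof}
For a state $i$ and a word $w$ of length $t\ge0$, put
\[
p(i,w)=\P(S_{-t}=i,\ \Past^t=w)=\pi_i\PB_i(w),
\qquad\text{and let}\qquad
A_t=\sum_i\sum_{|w|=t}\sqrt{p(i,w)\,\P(w)} .
\]
Fix $l\ge1$. For a state $j$ and a word $w$ with $\P(w)>0$, both $\PB_j$ and
$\P(\cdot\mid w)$ are probability distributions on the words of length $l$.
Their squared Hellinger distance is
\[
D(j,w)=\sum_{|v|=l}\Bigl(\sqrt{\PB_j(v)}-\sqrt{\P(v\mid w)}\Bigr)^2
=2-2\sum_{|v|=l}\sqrt{\PB_j(v)\,\P(v\mid w)} .
\]
Split each word in the sum $A_{t+l}$ as $wv$, with $|w|=t$ and $|v|=l$. By
\eqref{eq:unifilar},
\[
A_{t+l}=\sum_{i,w}\sqrt{p(i,w)\,\P(w)}\;
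\sum_{|v|=l}\sqrt{\PB_{\delta(i,w)}(v)\,\P(v\mid w)} ,
\]
where $\sum_{i,w}$ runs over the pairs with $|w|=t$ and $p(i,w)>0$. The other
pairs contribute to neither $A_t$ nor $A_{t+l}$. Subtracting, and using
$\P(w)\ge p(i,w)$, we obtain
\begin{equation}\label{eq:key}
\begin{split}
2(A_t-A_{t+l})
&=\sum_{i,w}\sqrt{p(i,w)\,\P(w)}\;D\bigl(\delta(i,w),w\bigr)\\
&\ge\sum_{i,w}p(i,w)\,D\bigl(\delta(i,w),w\bigr)
\;=\;\Ex\,D(S_0,\Past^t).
\end{split}
\end{equation}
The last equality holds because $S_0=\delta(S_{-t},\Past^t)$. The left side
telescopes when summed over $t$, and every $A_t$ is nonnegative, so
\[
\Ex\sum_{t\ge0}D(S_0,\Past^t)\le2(A_0+\dots+A_{l-1})<\infty .
\]
The series therefore converges almost surely, and its terms tend to zero. This
proves the claim for all words of length $l$, and there are only countably many
lengths.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
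For each state $i$, let $E_i$ be the set of regular pasts with
$\PB(\cdot\mid\past)=\PB_i$. These sets are disjoint because the states are
probabilistically distinct, and Lemma~\ref{lem:main} says that
$\Past\in E_{S_0}$ almost surely. Hence each $E_i$ is an equivalence class of
probability $\pi_i>0$, and these probabilities sum to one. So $\Process$ is
finitely characterized, and $i\mapsto E_i$ is a bijection onto $\E^+$.

By definition, $\PB(x\mid E_i)=\PB_i(x)$ for every symbol $x$. When this number
is positive, \eqref{eq:history} and \eqref{eq:unifilar} give
\[
\PB\bigl(v\mid\delta_h(E_i,x)\bigr)=\frac{\PB_i(xv)}{\PB_i(x)}
=\PB_{\delta(i,x)}(v)\quad\text{for all words } v,
\]
that is, $\delta_h(E_i,x)=E_{\delta(i,x)}$. The bijection thus preserves edges,
symbols, and probabilities.
\end{proof}

\begin{Cor}[\cite{TC}]\label{cor:unique}
A generator \eM\ is determined up to isomorphism by the process it generates.
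\end{Cor}

\begin{proof}
It is isomorphic to $M_h(\Process)$, which depends only on $\Process$.
\end{proof}

\subsection{History \EMs\ are Generator \EMs}

\begin{The}\label{thm:two}
Let $\Process$ be an ergodic, finitely characterized process. Then
$M_h(\Process)$ is a generator \eM, and the process it generates is $\Process$.
\end{The}

In this subsection $S_t$ denotes the equivalence class of the past
$\ldots X_{t-2}X_{t-1}$. By the hypothesis and stationarity, each $S_t$ is
almost surely defined, lies in $\E^+$, and has distribution $\mu$. We first
check that the limits $\PB(v\mid E)$ are true conditional probabilities.

\begin{Lem}\label{lem:cond}
For every $E\in\E^+$ and every word $v$,
$\;\P(S_0=E,\ \Future^{|v|}=v)=\mu_E\,\PB(v\mid E)$.
\end{Lem}

\begin{proof}
If an event $B$ is determined by $\Past^m$, then
$\P(B,\ \Future^{|v|}=v)=\Ex[\mathbf 1_B\,\P(v\mid\Past^t)]$ for all $t\ge m$.
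Bounded convergence gives
\[
\P(B,\ \Future^{|v|}=v)=\Ex[\mathbf 1_B\,\PB(v\mid S_0)] .
\]
Both sides are finite measures in $B$, and they agree on an algebra that
generates $\sigma(\Past)$. They therefore agree on $B=\{S_0=E\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]\leavevmode
\begin{enumerate}
\item \emph{$M_h$ is a unifilar HMM with stationary distribution $\mu$.}
Let $E\in\E^+$. By Lemma~\ref{lem:cond}, the event $\{S_0=E,\ X_0=x\}$ has
probability $\mu_E\PB(x\mid E)$. If this is positive, then $S_1=\delta_h(E,x)$
on that event, and so $\delta_h(E,x)\in\E^+$. Row $E$ of $T$ therefore sums to
$\sum_x\PB(x\mid E)=1$, and
\begin{equation}\label{eq:edges}
\P(S_0=E,\ X_0=x,\ S_1=F)=\mu_E\,T^{(x)}_{EF}
\qquad(E,F\in\E^+,\ x\in\XX).
\end{equation}
Summing over $E$ and $x$ gives $\mu=\mu T$. Unifilarity is built into
Definition~\ref{def:hist}.

\item \emph{The states are probabilistically distinct.}
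We have $\PB(xv\mid E)=\sum_F T^{(x)}_{EF}\,\PB(v\mid F)$. Indeed, this is
\eqref{eq:history} if $\PB(x\mid E)>0$, and otherwise both sides vanish. So the
functions $\PB(\cdot\mid E)$ satisfy the recursion \eqref{eq:recursion}, whence
$\PB_E=\PB(\cdot\mid E)$. These functions differ for different classes, by the
definition of equivalence.

\item \emph{$M_h$ is irreducible.}
Fix a state $E$, and let $C$ consist of $E$ and all states reachable from it.
By \eqref{eq:edges}, the event $\{S_0\in C\}$ is contained, up to a null set,
in its shift $\{S_1\in C\}$. The two have equal probability, so they coincide
almost surely. This probability is at least $\mu_E>0$, so by ergodicity it is
$1$. Every state has positive mass, and hence $C=\E^+$.

\item \emph{$M_h$ generates $\Process$.}
By Steps 1 and 3, $\mu$ is the unique stationary distribution. By Step 2 and
Lemma~\ref{lem:cond}, the generated process gives a word $v$ the probability
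\[
\sum_{E\in\E^+}\mu_E\,\PB_E(v)
=\sum_{E\in\E^+}\P(S_0=E,\ \Future^{|v|}=v)=\P(v).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{Rem}
In \cite{TC}, irreducibility is obtained by splitting the graph into components
and applying Corollary~\ref{cor:unique} to them. The converse there thus also
depends on the synchronization theorems. Step 3 removes this dependence.
\end{Rem}

\section{Conclusion}

The equivalence of history and generator \eMs\ does not require knowing how
fast an observer learns the hidden state. It is enough that the observer's
prediction errors are summable, and this is the content of the single
inequality \eqref{eq:key}. The exponential rates of \cite{TCexact,TCasym} are
finer information, which our argument neither uses nor recovers.

Exponential rates can fail when there are infinitely many states. For this
reason Travers and Crutchfield left the general countable-state case open,
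noting that L\"ohr's results cover machines of finite state entropy. Since our
proof uses no rate, it extends to that case, as the appendix shows.

\appendix
\section{Countable-State Machines}\label{app:countable}

Nothing in the finite-state proof depends on this appendix. The alphabet
remains finite. A \emph{countable-state generator \eM} is defined as in
Definition~\ref{def:gen}, except that the state set may be countably infinite
and $T$ is required to have a stationary probability distribution $\pi$. The
Markov chain facts of Section~\ref{sec:hmm} remain true in this setting
\cite{Dur}. A process is \emph{countably characterized} if
$\sum_{E\in\E^+}\mu_E=1$, and Definition~\ref{def:hist} then applies as it
stands.

\begin{The}
Theorems~\ref{thm:one} and~\ref{thm:two} hold for countable-state generator
\eMs\ and countably characterized processes. The entropy of $\pi$ may be
infinite.
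\end{The}

\begin{proof}
The proofs of the two theorems carry over unchanged once Lemma~\ref{lem:main}
is known; the stationary distribution required in Theorem~\ref{thm:two} is
supplied by Step 1. In the lemma, $A_t$ may now be infinite, so we treat one
initial state at a time. Put
\[
A_t(i)=\sum_{|w|=t}\sqrt{p(i,w)\,\P(w)},\qquad
e_t(i)=\Ex\bigl[\mathbf 1_{\{S_{-t}=i\}}\,D(S_0,\Past^t)\bigr].
\]
Each $A_t(i)$ is a finite sum, and the computation \eqref{eq:key} with $i$ held
fixed gives $e_t(i)\le2\bigl(A_t(i)-A_{t+l}(i)\bigr)$. Telescoping shows that
$e_t(i)\to0$ for each $i$. Since $0\le e_t(i)\le2\pi_i$, dominated convergence
gives
\[
\Ex\,D(S_0,\Past^t)=\sum_i e_t(i)\longrightarrow0 .
\]
Thus $\P(v\mid\Past^t)\to\PB_{S_0}(v)$ in probability, for every word $v$. The
variables $\P(v\mid\Past^t)$ are conditional probabilities of one event given
an increasing sequence of $\sigma$-algebras, so they form a bounded martingale.
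A bounded martingale converges almost surely \cite{Dur}, and its limit must
agree with the limit in probability. This proves Lemma~\ref{lem:main} in the
countable case.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CY} J.~P. Crutchfield and K.~Young.
Inferring statistical complexity.
\emph{Phys. Rev. Lett.} 63:105--108, 1989.

\bibitem{TC} N.~F. Travers and J.~P. Crutchfield.
Equivalence of history and generator $\epsilon$-machines.
arXiv:1111.4500.

\bibitem{TCexact} N.~F. Travers and J.~P. Crutchfield.
Exact synchronization for finite-state sources.
\emph{J. Stat. Phys.} 145:1181--1201, 2011. arXiv:1008.4182.

\bibitem{TCasym} N.~F. Travers and J.~P. Crutchfield.
Asymptotic synchronization for finite-state sources.
\emph{J. Stat. Phys.} 145:1202--1223, 2011. arXiv:1011.1581.

\bibitem{Lohr} W.~L\"ohr.
\emph{Models of Discrete-Time Stochastic Processes and Associated Complexity
Measures}. PhD thesis, Universit\"at Leipzig, 2010.

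\bibitem{Lohr09} W.~L\"ohr.
Properties of the statistical complexity functional and partially deterministic
HMMs. \emph{Entropy} 11:385--401, 2009.

\bibitem{Wie} P.~Wieczy\'nski.
Stable reconstruction of finite-state $\epsilon$-machines from block
distributions. arXiv:2612.33578.

\bibitem{Lau} H.~W. Lau.
Predictive information beyond output statistics. arXiv:2612.47184.

\bibitem{BD} D.~Blackwell and L.~Dubins.
Merging of opinions with increasing information.
\emph{Ann. Math. Statist.} 33:882--886, 1962.

\bibitem{Sol} R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Trans. Inform. Theory} 24:422--432, 1978.

\bibitem{Vovk} V.~G. Vovk.
On a randomness criterion.
\emph{Soviet Math. Dokl.} 35:656--660, 1987.

\bibitem{Hut} M.~Hutter.
Convergence and loss bounds for Bayesian sequence prediction.
\emph{IEEE Trans. Inform. Theory} 49:2061--2067, 2003. arXiv:cs/0301014.

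\bibitem{HM} M.~Hutter and A.~Muchnik.
On semimeasures predicting Martin-L\"of random sequences.
\emph{Theoret. Comput. Sci.} 382:247--261, 2007. arXiv:0708.2319.

\bibitem{Dur} R.~Durrett.
\emph{Probability: Theory and Examples}. Fifth edition, Cambridge University
Press, 2019.

\end{thebibliography}

\end{document}
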